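\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\def\OPT{\textsf{OPT}}
\def\val{\textsf{val}}
\def\dep{\textsf{dep}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Beating $(3L-2)/(2L-1)$ by $\widetilde\Omega(d^{-O(1/L)})$ for Stable
Matchings with Ties of Fixed Size $L$ and Lists of Length $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A largest stable matching is NP-hard to compute once preference lists may be
incomplete and contain ties. For ties of size at most $L$, the best known
algorithm, due to Koenemann, Pashkovich and Tofigzade, guarantees a
$(2L-1)/(3L-2)$ fraction of the optimum, and the natural LP cannot certify more.
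For every fixed $L\ge2$ we give a randomized polynomial-time algorithm that
raises this fraction, in expectation, by $\widetilde\Omega(d^{-\gamma})$. Here
$d$ bounds the length of the lists on one side, $\gamma=1/3$ for $L=2$, and
$\gamma=1/(L-1)$ for $L\ge3$. The increase is a positive constant when $d$ is
bounded. With arbitrary lists we gain $\widetilde\Omega(|\OPT|^{1-\gamma})$
pairs. For $L=2$, a smaller exponent of $d$ would improve the
Karger--Motwani--Sudan bound for $3$-colorable graphs.
\end{abstract}

\section{Introduction}

An instance of the stable matching problem consists of a bipartite graph
$G=(A\cup B,E)$ of \emph{men} and \emph{women} in which every node ranks its
neighbors. A ranking may contain \emph{ties}, that is, groups of equally good
neighbors. An edge \emph{blocks} a matching if each of its ends is unmatched or
strictly prefers the other end to its partner. A matching without blocking edges
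is \emph{stable}. One can always find a stable matching by breaking the ties and
running the algorithm of Gale and Shapley~\cite{GS62}.

Without ties, all stable matchings cover the same nodes~\cite{GS85}. With ties
their sizes differ, and finding a largest one is NP-hard~\cite{MIIMM02}, even for
lists of length three~\cite{IMO09}. For unrestricted ties, the approximation
ratio $3/2$ is achieved by McDermid~\cite{McD09}, Paluch~\cite{Pal14} and
Kir\'aly~\cite{Kir13}.

Better ratios are available when every tie has size at most $L$. For $L=2$, Huang
and Kavitha~\cite{HK15} obtained $10/7$, and Chiang and Pashkovich~\cite{CP18}
showed that the same algorithm achieves $4/3$. Koenemann, Pashkovich and
Tofigzade~\cite{KPT20} then obtained $(3L-2)/(2L-1)$ for every $L$. Theirs is the
result closest to ours and, to our knowledge, it has not been improved. If ties
occur on one side only, Lam and Plaxton~\cite{LP22} achieve $1+(1-1/L)^L$.

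There are two obstacles to going further. First, the natural LP relaxation has
integrality gap at least $(3L-2)/(2L-1)$~\cite{IMY14}. Second, for $L=2$,
Yanagisawa~\cite{Yan07} ruled out every constant ratio below $4/3$ under the
unique games conjecture, a proof of which has recently been
announced~\cite{UG26}. Vertex cover faces the same two obstacles at ratio $2$,
and there semidefinite programming gives an improvement that depends on the
maximum degree~\cite{Hal02}. We prove a result of this kind for stable matchings.

\subsection{Our Contribution}

Let $\OPT$ be a maximum-cardinality stable matching, and put
\[
 \gamma=\frac13\quad\text{if }L=2,\qquad
 \gamma=\frac1{L-1}\quad\text{if }L\ge3 .
\]

\begin{theorem}\label{thm:main}
For every fixed $L\ge2$ there is a constant $c_L>0$ with the following property.
On instances with incomplete lists and two-sided ties of size at most $L$, the
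randomized polynomial-time algorithm of Section~\ref{sec:alg} always returns a
stable matching $M$ with $|M|\ge\frac{2L-1}{3L-2}|\OPT|$, and
\[
 \Ex|M|\ \ge\ \left(\frac{2L-1}{3L-2}+\frac{c_L}{d^{\gamma}(\ln d)^{61}}\right)|\OPT| .
\]
Here $d\ge2$ is any number such that either all lists on one of the two sides
have length at most $d$, or $d\ge|\OPT|$.
\end{theorem}

Thus, under the hypotheses of~\cite{KPT20} with $L$ fixed, the guarantee grows by
$\widetilde\Omega(|\OPT|^{1-\gamma})$ pairs, where $\widetilde\Omega$ hides
polylogarithmic factors and constants depending on $L$. If one side has lists of
bounded length, the ratio is a constant strictly below $(3L-2)/(2L-1)$. The
improvement in the ratio tends to zero as $d$ grows, which the hardness result
above makes unavoidable for $L=2$. We have not optimized the power of the
logarithm. Polynomially many repetitions give half of the gain with high
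probability.

Our starting point is a weighted variant of the algorithm of~\cite{KPT20}. It
keeps the divisible proposals of~\cite{HK15,KPT20} and Kir\'aly's idea of
promotion~\cite{Kir11}, and expresses them through the edge duplication technique
of Yokoi~\cite{Yok21}, Cs\'aji, Kir\'aly and Yokoi~\cite{CKY22} and
Cs\'aji~\cite{Csa23}. We compare its output with the theta function of
Lov\'asz~\cite{Lov79} on a conflict graph, and we use rare Gaussian events in the
manner of Karger, Motwani and Sudan~\cite{KMS98}.

Their rounding does not apply directly. Moving one person down a list may displace
a second person, who displaces a third, and the chain can end in a loss. The main
new ingredients are a description of the instances on which the old guarantee is
almost attained, and Lemma~\ref{lem:release}, which controls all such chains at
once on those instances.

\section{Algorithm for Ties of Fixed Size $L$}\label{sec:alg}

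We assume $E\neq\varnothing$. Let $E(v)$ be the set of edges at a node $v$. We
regard preferences as comparing edges, and write $e>_vf$ and $e\ge_vf$ for strict
and weak preference. A \emph{tie} is an indifference class of some $E(v)$,
possibly a singleton. For a function $w$ on edges, $w(F)$ is its sum over $F$,
the \emph{load} of $v$ is $w(v)=w(E(v))$, and $|w|=w(E)$. Put
\[
 \alpha=\frac{2L-1}{3L-2},\qquad \mu=\frac{L-1}{2L-1},\qquad \kappa=\frac1{1000L}.
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L$. We fix a
sufficiently small rational $\eta=\eta(L)>0$, and afterwards a sufficiently large
$d_0=d_0(L)$. When $\eta$ appears inside $O(\cdot)$, the hidden constant does not
depend on it. In a vector equation, $O(t)$ denotes a vector of norm $O(t)$.

\subsection{The relaxation}

Two distinct edges $e,e'$ \emph{conflict} if they share a node, or if $e<_uf$ and
$e'<_vf$ for some edge $f=uv$. A \emph{clique} is a set of pairwise conflicting
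edges. Each set $E(v)$ is a clique, and so is
\[
 K_f=\{f\}\cup\{e\in E(u):e<_uf\}\cup\{e\in E(v):e<_vf\}\qquad(f=uv).
\]
We use the following semidefinite program in a unit vector $\one$ and vectors
$\bz_e$:
\begin{align*}
 \zeta=\max\ \ &\textstyle\sum_{e\in E}z_e\\
 \text{s.t.}\ \ &z_e=\langle\bz_e,\one\rangle=\|\bz_e\|^2 &&(e\in E),\\
 &\langle\bz_e,\bz_{e'}\rangle=0 &&(e,e'\text{ conflict}).
\end{align*}
A stable matching contains no conflict, so $\zeta\ge|\OPT|$.

Call a vector $\bp$ an \emph{event} if $\langle\bp,\one\rangle=\|\bp\|^2$. This
number lies in $[0,1]$ and is the \emph{mass} of $\bp$. For a clique $F$, the
vectors $\bz(F)=\sum_{e\in F}\bz_e$ and $\one-\bz(F)$ are events, of masses $z(F)$
and $1-z(F)$. In particular $z(F)\le1$.

\subsection{How proposals are made}

Consider a bipartite multigraph with strict preferences, node capacities at most
$1$, and possibly infinite edge capacities. An \emph{allocation} is a nonnegative
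function on the edges that respects all capacities. A node $v$ is \emph{full} if
its load equals its capacity. It \emph{dominates} an incident edge $e$ if it is
full and every edge of positive value at $v$ equals or precedes $e$ in its order.
An allocation is \emph{stable} if every edge below its capacity is dominated by
one of its ends. Stable allocations always exist~\cite{BB02}. If all finite
capacities are multiples of $1/Q$, then the Gale--Shapley algorithm with
proposals of size $1/Q$ finds one whose values are multiples of $1/Q$, in time
polynomial in $Q$ and the size of the multigraph.

A \emph{weighting} is a function $c:E\to[0,1]$ whose sum over every tie is at most
$1$. Given a weighting, replace each edge $e=uv$ by four copies: a copy $e^u$
\emph{favored by} $u$, a copy $e^v$ favored by $v$, and two \emph{neutral} copies
$e^1,e^2$. The copy $e^1$ has capacity $c_e$, the other copies have infinite
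capacity, and nodes have capacity $1$.

A node $v$ goes through its ties from best to worst. For each tie it lists first
the copies $e^v$, then the copies $e^1$ by nonincreasing $z_e$, and then the
copies $e^2$. The copies favored by its neighbors come at the very end of its
list. Remaining choices are made arbitrarily but independently of $c$. Let $x^c$
be a stable allocation of this instance. Summing over copies, we also view $x^c$
as a fractional matching of $G$.

Associate the clique $E(v)$ with each copy favored by $v$, and the clique $K_f$
with $f^1$ and $f^2$. Let $S_e$ be the total value of the copies whose clique
contains $e$. For $e\in E(v)$, a copy is \emph{superior to $e$ at $v$} if it is
favored by $v$ or is a neutral copy of an edge $f>_ve$. Superior copies count
towards $S_e$, and so do all copies of $e$.

\begin{remark}\label{rem:notfull}
If $e=uv$ and $u$ is not full, then $v$ must dominate $e^v$. Hence $v$ is full,
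and its whole load lies on copies superior to $e$ at $v$.
\end{remark}

\subsection{How edges and nodes are classified}\label{sec:classify}

Let $x$ be the allocation for the weighting $c\equiv1/L$, with values that are
multiples of $1/L$. The \emph{support graph} consists of the edges with $x_e>0$
and has maximum degree at most $L$. All walks and distances refer to this graph.
Let $V_1$ be the set of nodes with positive load and $n_1=|V_1|$. The other nodes
are \emph{exits}. By Remark~\ref{rem:notfull}, no two exits are adjacent in $G$.
Put
\begin{gather*}
 \bar d=\max\{d_0,\ |E(G[V_1])|/n_1\},\qquad \ell=\lceil\ln\bar d\rceil,\qquad
 \Delta=\ell^{-2},\qquad \tau=\Delta^5,\\
 T=\sqrt{2(1+\gamma)\ln(\bar d\,\ell^{34})},\qquad
 \Lambda=n_1\bar d\,e^{-T^2/2}=n_1\bar d^{\,-\gamma}\ell^{-34(1+\gamma)} .
\end{gather*}
Note that $T=\Theta(\sqrt\ell)$. By the choice of $d_0$, we may assume that $\ell$
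exceeds any given constant depending on $L$.

\begin{definition}
An edge $e$ is \emph{outer} if one of its ends is an exit. It is \emph{inner} if
both ends are full and $x_{e^1}=S_e=1/L$; in this case $x_e=1/L$.
\end{definition}

\begin{remark}\label{rem:inner}
If $e$ is an inner edge at $v$, then all copies superior to $e$ at $v$ have value
zero. Consequently the inner edges at $v$ lie in a single tie. By
Remark~\ref{rem:notfull}, $v$ strictly prefers this tie to each of its outer
edges.
\end{remark}

For $v\in V_1$, let $I(v)$ be the set of inner edges at $v$ and $k(v)=|I(v)|$. Let
$\bp_v$ be the sum of $\bz_e$ over the outer edges at $v$, and let $\psi(v)$ be
the mass of this event. For $v\in V_1$ and for a support edge $f=uv$, define
\[
 \bq_v=\one-\bp_v-\bz(I(v)),\qquad
 \bq_f=\begin{cases}\one-\bp_u-\bp_v-\bz_f&\text{if $f$ is inner,}\\
                    \one-\bp_u-\bp_v&\text{otherwise.}\end{cases}
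\]

\begin{remark}\label{rem:q}
These vectors are events. If a neutral copy of $f=uv$ has positive value, then
$\|\bq_f\|^2\le1-z(K_f)+\|\bq_u\|^2+\|\bq_v\|^2$. Otherwise
$\bq_f\in\{\bq_u,\bq_v\}$.
\end{remark}
\begin{proof}
The claim is clear for $\bq_v$. Suppose that a neutral copy of $f$ is positive.
Then $K_f$ contains all outer edges at $u$ and $v$ by Remark~\ref{rem:notfull},
and no inner edge other than $f$ by Remark~\ref{rem:inner}. So $\bq_f$ is an
event, and its mass exceeds $1-z(K_f)$ by the $z$-value of the edges of $K_f$ that
are neither inner nor outer. This gives the bound. Otherwise a favored copy, say
$f^u$, is positive. By the same remarks, $u$ has no inner edge and $v$ has no
outer edge, so $\bq_f=\bq_u$. \qed
\end{proof}

\begin{definition}
A node $v\in V_1$ is \emph{regular} if $\bq_v$ and the events $\bq_f$ of all
support edges $f$ at $v$ have mass at most $\tau$, and \emph{irregular} otherwise.
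Let
\[
 Y=\{v\text{ regular}:\ k(v)<L\ \text{ and }\ (L-1)\,z(I(v))-k(v)\psi(v)\ge\kappa\}.
\]
Let $Z_0$ consist of the irregular nodes, the nodes of $Y$, and their neighbors in
the support graph. A support edge is \emph{loose} if it is not inner and both of
its ends are regular and outside $Y$. Let $m$ be the number of loose edges.
\end{definition}

A regular node has an inner or an outer edge, and is therefore full.

\begin{remark}\label{rem:loose}
Each end $v$ of a loose edge has $k(v)=L-1$ and $|\psi(v)-1/2|\le\kappa$. Hence
the loose edges form a matching and have value $1/L$. Every node of
$V_1\setminus Z_0$ has either $L$ inner edges, or $L-1$ inner edges and a loose
edge.
\end{remark}
\begin{proof}
Let $f=uv$ be loose. Then $k(v)\le L-1$. As $v$ is regular and not in $Y$,
\[
 (L-1)(1-\tau-\psi(v))<k(v)\psi(v)+\kappa .
\]
Since $\tau\le\kappa$, this gives $\psi(v)\ge1/2-\kappa$, and the same holds for
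$u$. Since $\bq_f$ is an event, $\psi(u)+\psi(v)\le1$, so $\psi(v)\le1/2+\kappa$.
If $k(v)\le L-2$, the displayed inequality would give $1/2<3(L-1)\kappa$, which is
false. \qed
\end{proof}

\subsection{How capacity is released}\label{sec:release}

Let $\bg$ be a standard Gaussian vector in the orthogonal complement of $\one$.
For an event $\bp$ of mass $\pi$, the variable $\langle\bg,\bp\rangle$ has
variance $\pi(1-\pi)$. Call $\bp$ \emph{tame} if
$|\langle\bg,\bp\rangle|\le T\sqrt{\pi(1-\pi)}$.

For an edge $f=uv$ of $G[V_1]$, let $\bd_{v,f}$ be the sum of $\bz_e$ over the
outer edges $e\ge_vf$ at $v$, and let
\[
 \bn_f=\one-(\bp_u-\bd_{u,f})-(\bp_v-\bd_{v,f}).
\]
The edges subtracted here lie in $K_f$, so $\bn_f$ is an event. A node $v\in V_1$
is \emph{wild} if one of the following is not tame: $\bp_v$; $\bq_f$ for a support
edge $f$ at $v$; $\bd_{v,f}$ or $\bn_f$ for an edge $f$ of $G[V_1]$ at $v$. There
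are $O(n_1\bar d)$ conditions in total, so
\begin{equation}\label{eq:wild}
 \Ex[\text{number of wild nodes}]=O(\Lambda).
\end{equation}
Given a parameter $\beta>0$ with $1+\beta\le1/\Delta$, we write
\[
 \varepsilon=\frac{2\sqrt{\beta(1+\beta)}}{T},\qquad
 \theta=\frac{1+\beta+\Delta}2,\qquad
 \varphi(\bp)=\langle\bp,\one+\varepsilon\bg\rangle,\qquad
 \varphi(v)=\varphi(\bp_v).
\]

A \emph{release} has two inputs. The first is a set $Z\subseteq V_1$ that contains
$Z_0$, all wild nodes, and both ends or neither end of each loose edge. We put
$C=V_1\setminus Z$. The second is a family of weighted walks of odd length with
both ends in $C$, such that each edge is traversed with total weight at most
$1/L$. The release has three steps.

\smallskip\noindent{\bf Shifting step.}
Start from $x$. For each walk, subtract its weight on its first, third, \dots\
edges and add it on the others. The result $\tilde x$ is nonnegative, and loads
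change only at the ends of walks, where they drop. Let $y$ be the restriction of
$\tilde x$ to the inner edges, and put $r(v)=1-y(v)$ for $v\in C$. By
Remark~\ref{rem:loose}, $r(v)$ is the total weight of the walks with an end at
$v$, plus $\tilde x_f$ if $v$ has a loose edge $f$.

\smallskip\noindent{\bf Cutting step.}
Take the subgraph of $G$ induced by $C$ and the exits. An edge $f=uv$ of it is
\emph{high at} $v$ if $v\in C$ and $v$ strictly prefers $f$ to its inner edges.
Simultaneously for all such $f$ and $v$, delete all edges $e<_uf$ at $u$. Call the
remaining graph $G'$.

\smallskip\noindent{\bf Proposal step.}
Break each tie of $G'$ by putting its outer edges first, by nonincreasing $z_e$.
Compute a stable allocation $w$ of $G'$ with capacities $r$ on $C$, capacity $1$
on the exits, and infinite edge capacities. The \emph{result} of the release is
the sum of $w$ and the restriction of $y$ to edges with both ends in $C$. It is a
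fractional matching of $G$.

\subsection{The algorithm}

{\bf Stage 1.} Solve the relaxation, compute $x$, and classify edges and nodes.

\smallskip\noindent{\bf Stage 2.} Start from $c\equiv1/L$ and make the following
changes for every $u\in Y$, noting that $I(u)\ne\varnothing$.
\begin{itemize}
\item For each $uu'\in I(u)$, add $L\eta$ on $uu'$, and subtract $\eta$ on every
edge of the tie of $u'$ that contains $uu'$.
\item Subtract $L^2\eta$ on every non-inner edge of the tie of $u$ that contains
$I(u)$.
\end{itemize}
Call the outcome $c'$, and compute $x'=x^{c'}$.

The function $c'$ is a weighting. Indeed, every entry changes by $O(\eta)$, which
preserves nonnegativity and the constraints of ties of size less than $L$. In a
tie of size $L$, the changes made for any one $u$ have nonpositive sum; for the
tie of $u$ this uses $k(u)<L$.

\smallskip\noindent{\bf Stage 3.} Sample $\bg$ and perform two separate releases.

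\emph{Short release.} Let $\beta=\Delta$. Let $Z$ consist of $Z_0$, the wild
nodes, and the nodes joined to these by loose edges. For each loose edge inside
$C$, look for a walk $v,u,u',u''$ that starts with this edge, in either direction,
and satisfies
\begin{equation}\label{eq:short}
 u''\in C,\qquad \varphi(u'')\ge\varphi(u)+\varepsilon/(40L).
\end{equation}
If there is one, take one such walk with weight $\eta$. Each edge is traversed
with total weight $O(\eta)\le1/L$.

\emph{Long release.} Choose $\sigma$ uniformly among the multiples of $\Delta$ in
$[\Delta,1/2-\Delta]$, and let $\beta=\sigma/(1-2\sigma)$. Let $Z_1$ consist of
$Z_0$ and all ends of loose edges, and let $Z$ consist of $Z_1$ and the wild
nodes. If $L\ge3$, let $t$ be the least positive odd integer with
$(1-1/L)^t\le\Delta$. If $L=2$, let $t=3$.

A \emph{start} is a node $a\in V_1$, on either side, with $\psi(a)\ge\mu-\Delta$
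and at distance more than $t$ from $Z_1$. From each start consider the simple
random walk of length $t$, which for $L=2$ is required not to backtrack. Take each
possible walk, with weight $\Delta/2$ times its probability, provided that its
ends $a,b$ lie in $C$ and satisfy
\begin{equation}\label{eq:long}
 \psi(a),\psi(b)\ge4\Delta,\qquad \varphi(a)+\varphi(b)\ge2\theta+\Delta .
\end{equation}
The walks visit only nodes of degree $L$. So for each $i$ and each node, the
probabilities of being at that node after $i$ steps sum to at most $1$ over all
starts. Hence each edge is traversed with total weight at most $t\Delta\le1/L$,
and $r(v)\le\Delta$ for all $v\in C$.

\smallskip\noindent{\bf Stage 4.} Take the largest among $x$, $x'$ and the results
of the two releases. Turn it into a stable matching $M$ by
Lemma~\ref{lem:round} below.

\subsection{Stability of the output}

Call a fractional matching \emph{safe} if every edge $f\in E$ has an end $v$ such
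that all edges $e$ of positive value at $v$ satisfy $e\ge_vf$. An end with load
zero qualifies.

\begin{lemma}\label{lem:round}
From a safe fractional matching $w$ one can compute in polynomial time a stable
matching of size at least $|w|$.
\end{lemma}
\begin{proof}
As $G$ is bipartite, a maximum matching $M_0$ in the support of $w$ has size at
least $|w|$. Break the ties so that the edges of $M_0$ come first in their ties,
and let $M$ be stable for these strict preferences. Then $M$ is stable in $G$.

Each $e\in M_0\setminus M$ has an end that prefers its $M$-edge to $e$, and this
preference is strict in the original instance too. Map $e$ to that edge of
$M\setminus M_0$. If two edges had the same image $f$, both ends of $f$ would have
a positive edge strictly worse than $f$, contradicting safety. So
$|M|\ge|M_0|$. \qed
\end{proof}

\begin{lemma}\label{lem:safe}
Every $x^c$ is safe, and so is the result of every release. Moreover, in a release
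the outer edges of $G'$ at a node $u\in C$ have $z$-value at least $\psi(u)-\tau$.
\end{lemma}
\begin{proof}
For $x^c$ and an edge $f$, take an end that dominates $f^2$.

In a release, let $f=uv$ be high at $v$. By Remark~\ref{rem:inner}, $f$ is not
outer, and all inner and outer edges at $v$ are strictly worse than $f$. These
have $z$-value at least $1-\tau$. Since $z(K_f)\le1$, the edges $e<_uf$ have
$z$-value at most $\tau$. In particular $f$ is not high at $u$. The sets deleted
at $u$ are nested, and no set is deleted at an exit. This proves the last claim.

Now let $f\in E$. If $f$ has an end in $Z$, that end has load zero in the result.
Otherwise we choose an end as follows. If $f$ is high at one end, choose the other
end. If $f$ is not high but was deleted, choose an end at which it was deleted. In
the remaining case, choose an end that dominates $f$ in $w$. In each case $f$ is
not high at the chosen end, and all edges with positive $w$-value at that end are
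at least as good as $f$. \qed
\end{proof}

\subsection{Running time}

As is customary, we treat the semidefinite program and the Gaussian samples as
exact; both can be computed to exponential precision in polynomial time. Since
$t=O(\log\ell)$, the long release considers $n_1\ell^{O(1)}$ walks. In each of the
four allocation problems, the capacities have a common denominator $\ell^{O(1)}$.
Hence all stages take polynomial time for fixed $L$.

\section{Analysis}

\subsection{Analytical techniques}

Think of $\bp_v$ as the event that an optimal matching sends $v$ to an exit. We
first prove that $|x|\ge\alpha\zeta$, and that almost all nodes are regular unless
this bound has considerable slack. Stage~2 gains in proportion to $|Y|$, so we may
also assume that $Y$ is small. By Remark~\ref{rem:loose}, almost every node of
$V_1$ then has all of its load, except at most $1/L$, on inner edges.

A release freezes the inner edges and reallocates the rest. A node can lose its
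released capacity only after all its exits have been filled. Since it releases
little, the filled exits more than pay for the loss. It remains to prevent the
released nodes from simply pairing up with one another. Two nodes that do so
before passing many exits have $\varphi$-values with sum at most $2\theta$, so we
release capacity where $\varphi$ exceeds $\theta$ on average. Near a loose edge a
small perturbation achieves this, because $\psi$ is already close to $1/2$ there.
Elsewhere $\psi$ averages $\mu<1/2$, and we need a rare Gaussian event, whose
probability gives the factor $d^{-\gamma}$.

\subsection{Values of edges}

Let $\lambda=(2L-2)/(3L-2)$, so that $\alpha=1-\lambda/2=\lambda+(1-\lambda)/L$.
For a weighting $c$ and an edge $e=uv$, put
\[
 D_e=x^c(u)+x^c(v),\qquad \val(e)=\tfrac\lambda2D_e+(1-\lambda)S_e .
\]
Write $K(h)$ for the clique of a copy $h$. Exchanging the order of summation gives
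\begin{equation}\label{eq:identity}
\begin{split}
 |x^c|=\sum_ez_e\val(e)&+\frac\lambda2\sum_vx^c(v)\bigl(1-z(E(v))\bigr)\\
 &+(1-\lambda)\sum_{h}x^c_h\bigl(1-z(K(h))\bigr),
\end{split}
\end{equation}
and all terms are nonnegative.

\begin{lemma}\label{lem:val}
If both ends of $e$ are full, then $S_e\ge c_e$ and
$\val(e)\ge\alpha+(1-\lambda)(c_e-1/L)$. Otherwise $D_e\ge1$, $S_e\ge1$ and
$\val(e)\ge\alpha+\frac\lambda2(D_e-1)$.
\end{lemma}
\begin{proof}
The second case follows from Remark~\ref{rem:notfull}. In the first case $D_e=2$,
and $S_e\ge c_e$ is clear if $e^1$ is at capacity. If it is not, an end $v$
dominates $e^1$. All the load of $v$ then counts towards $S_e$, except possibly
the load on copies $f^1$ of other edges $f$ in the tie of $e$. These carry at most
$1-c_e$. \qed
\end{proof}

\begin{lemma}\label{lem:slack}
The slack $s=|x|-\alpha\zeta$ is nonnegative, and $|Z_0|=O(s/\tau+|Y|)$.
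\end{lemma}
\begin{proof}
For $c\equiv1/L$, every edge has $\val(e)\ge\alpha$, so $s\ge0$ by
\eqref{eq:identity}. Call $e$ \emph{tight} if $(D_e,S_e)$ equals $(1,1)$ or
$(2,1/L)$. Since $D_e$ and $S_e$ are multiples of $1/L$, all other edges have
value $\alpha+\Omega(1)$. Their total $z$-value is therefore $O(s)$.

Let $e$ be tight but neither inner nor outer. Then $(D_e,S_e)=(2,1/L)$ and
$x_{e^1}=0$, so an end $v$ dominates $e^1$. The load of $v$ lies on copies
superior to $e$, which carry at most $1/L$, and on at most $L-1$ copies $f^1$ from
the tie of $e$ that precede $e^1$. As $v$ is full, the superior copies carry
exactly $1/L$, and there are $L-1$ such copies $f^1$, all at capacity. Take one of
these edges $f$. It has $S_f\ge2/L$ and $D_f>1$, so it is not tight, and
$z_f\ge z_e$. Each $f$ arises in this way at most once at each of its ends. Hence
the edges that are neither inner nor outer have total $z$-value $O(s)$.

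The second sum in \eqref{eq:identity} now gives
$\sum_{v\in V_1}\|\bq_v\|^2=O(s)$. The third sum and Remark~\ref{rem:q} give
$\sum_f\|\bq_f\|^2=O(s)$. Thus $O(s/\tau)$ nodes are irregular, and the claim
follows because support degrees are at most $L$. \qed
\end{proof}

\begin{remark}\label{rem:eigen}
Every regular node $v$ satisfies
\[
 \sum_{f=uv:\ x_f>0}x_f\,\bp_u=\Bigl(1-\frac1L\Bigr)(\one-\bp_v)+O(\sqrt\tau).
\]
\end{remark}
\begin{proof}
By the definition of $\bq_f$, the left side is
$\one-\bp_v-\bz(I(v))/L+O(\sqrt\tau)$. By the definition of $\bq_v$, we have
$\bz(I(v))=\one-\bp_v+O(\sqrt\tau)$. \qed
\end{proof}

\subsection{Potential}

The \emph{potential} of a release is
\[
 \Phi=\sum_{v\in C}r(v)\bigl(\varphi(v)-\theta\bigr).
\]

\begin{remark}\label{rem:tame}
A tame event $\bp$ of mass $\pi$ satisfies $|\varphi(\bp)-\pi|\le\varepsilon T/2$
and $-\beta\le\varphi(\bp)\le1+\beta$. If $\pi\le\tau$, then
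$|\varphi(\bp)|\le\Delta/2$.
\end{remark}
\begin{proof}
We have $|\varphi(\bp)-\pi|\le\varepsilon T\sqrt{\pi(1-\pi)}$. Since
$(\pi-\frac12)^2+\pi(1-\pi)=\frac14$, the Cauchy--Schwarz inequality gives
$|\varphi(\bp)-\frac12|\le\frac12\sqrt{1+\varepsilon^2T^2}=\frac12+\beta$. The
last claim follows from $\varepsilon T\le2/\Delta$ and $\tau=\Delta^5$. \qed
\end{proof}

\begin{lemma}\label{lem:release}
Suppose that a release satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] Every $v\in C$ with $r(v)>0$ has $r(v)\le(\psi(v)-\tau)/2$.
\item[(b)] Every $v\in C$ with $r(v)>0$ has $r(v)\le1/2+\kappa$ and
$\psi(v)\ge1/2-2\kappa$.
\end{enumerate}
Then its result has size at least
\[
 |x|-|Z|+\frac{\tau\,\Phi}{400L(1+\beta)} .
\]
\end{lemma}
\begin{proof}
In this proof, fullness and domination refer to $w$. Let $X$ be the total load of
the exits, let $R=\sum_{v\in C}r(v)$, and let $F=\sum_{v\in C}(r(v)-w(v))$. Then
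$|w|=R/2+(X-F)/2$. The value of $y$ inside $C$ is at least $(|C|-R-|Z|)/2$, and
$|x|\le(|C|+|Z|)/2$. So the result has size at least
\begin{equation}\label{eq:size}
 |x|-|Z|+(X-F)/2 .
\end{equation}
Let $U$ be the set of full exits. For $v\in C$, let $\dep(v)$ be the $z$-value of
the edges of $G'$ from $v$ to $U$. Then
\begin{equation}\label{eq:dep}
 \sum_{v\in C}\dep(v)\le|U|\le X .
\end{equation}

\emph{Step 1: $F\le(1-\frac1{50L})X$.} Say that $v\in C$ \emph{fails} if it is not
full. Every edge of $G'$ at a failing node $v$ is dominated by its other end, so
$\dep(v)\ge\psi(v)-\tau$ by Lemma~\ref{lem:safe}. Under (a), this and
\eqref{eq:dep} give $F\le X/2$.

Assume (b). Let $X_0$ be the part of $X$ that comes from failing nodes. For
$o\in U$, let $\pi_o$ be the $z$-value of the edges of $G'$ from $o$ to failing
nodes. A failing node has $r(v)\le(1+9\kappa)\dep(v)$, and therefore
\begin{equation}\label{eq:fail}
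 F+X_0\le(1+9\kappa)\sum_{o\in U}\pi_o .
\end{equation}
Put $\xi=1/(16L)$ and $U'=\{o\in U:\pi_o\ge1-\xi\}$. Clearly
\begin{equation}\label{eq:light}
 \sum_{o\in U}\pi_o\le|U|-\xi\,|U\setminus U'| .
\end{equation}

Let $f=vo$ have $w_f>0$, where $o\in U'$ and $v$ does not fail. Then $z_f\le\xi$.
The edges from $o$ to failing nodes come after $f$ in the order of $o$. At most
$L-1$ of them are tied with $f$, and each of those has $z$-value at most $z_f$.
Thus the edges $e<_of$ have $z$-value at least $1-L\xi$. As $z(K_f)\le1$, the
edges $e<_vf$ have $z$-value at most $L\xi$. The outer edges in the tie of $f$ at
$v$ that do not precede $f$ also have total $z$-value at most $L\xi$. Every other
outer edge of $G'$ at $v$ precedes $f$, so it is dominated by its exit. Hence
$\dep(v)\ge\psi(v)-\tau-2L\xi\ge\xi$.

The non-failing nodes send at least $|U'|-X_0$ to $U'$, and each sends at most
$1$. Their values $\dep(v)$ therefore sum to at least $\xi(|U'|-X_0)$. The values
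$\dep(v)$ of the failing nodes sum to $\sum_o\pi_o$. By \eqref{eq:dep},
\begin{equation}\label{eq:heavy}
 \sum_{o\in U}\pi_o\le|U|-\xi(|U'|-X_0).
\end{equation}
Averaging \eqref{eq:light} and \eqref{eq:heavy} gives
$\sum_o\pi_o\le(1-\xi/2)X+\xi X_0/2$. With \eqref{eq:fail}, we obtain
$F\le(1+9\kappa)(1-\xi/2)X\le(1-\frac1{50L})X$.

\emph{Step 2: $\Phi\le4(1+\beta)X/\tau$.} Let $f=uv$ have $u,v\in C$ and $w_f>0$.
Since $f$ was not deleted, neither was any outer edge $e\ge_vf$ at $v$. Such an
edge precedes $f$, so its exit is full. Thus $\|\bd_{v,f}\|^2\le\dep(v)$, and
likewise at $u$. If $\dep(u),\dep(v)\le\tau$, then Remark~\ref{rem:tame} gives
\[
 \varphi(u)+\varphi(v)=1-\varphi(\bn_f)+\varphi(\bd_{u,f})+\varphi(\bd_{v,f})
 \le1+\beta+\Delta=2\theta .
\]
By \eqref{eq:dep}, at most $X/\tau$ nodes have $\dep(v)>\tau$, so the other edges
inside $C$ have total $w$-value at most $X/\tau$. Split each $r(v)$ into the part
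allocated inside $C$, the part allocated to exits, and the unused part. Since
$\varphi(v)-\theta\le1+\beta$ on $C$ and $F\le X$, we get
\[
 \Phi\le(1+\beta)(2X/\tau+X+F)\le4(1+\beta)X/\tau .
\]

By Step 1, $(X-F)/2\ge X/(100L)$. The lemma now follows from Step 2 and
\eqref{eq:size}. \qed
\end{proof}

\subsection{The approximation ratio}

The next three lemmas bound the gains of Stages 2 and 3. They are proved in
Section~\ref{sec:gains}.

\begin{lemma}\label{lem:reweight}
We have $|x'|\ge\alpha\zeta+\Omega(|Y|)$.
\end{lemma}

\begin{lemma}\label{lem:short}
The result of the short release has expected size at least
$|x|+\Omega(\ell^{-12}m)-O(|Z_0|+\Lambda)$.
\end{lemma}

\begin{lemma}\label{lem:long}
If $|Z_1|\le3\ell^{13}\Lambda$, then the result of the long release has expected
size at least $|x|+\Lambda$.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
By Lemmas~\ref{lem:round} and~\ref{lem:safe}, the matching $M$ is stable and at
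least as large as each of the four fractional matchings. By
Lemma~\ref{lem:slack}, we always have $|M|\ge|x|\ge\alpha\zeta\ge\alpha|\OPT|$. We
claim that
\[
 \Ex|M|\ge\alpha\zeta+\Omega(\tau\Lambda).
\]
If $s\ge\tau\Lambda$, this holds because of $x$. If $|Y|\ge\Lambda$, it holds by
Lemma~\ref{lem:reweight}. Otherwise $|Z_0|=O(\Lambda)$ by Lemma~\ref{lem:slack}.
If now $m\ge\ell^{13}\Lambda$, then Lemma~\ref{lem:short} gives a gain of
$\Omega(\ell\Lambda)-O(\Lambda)\ge\Lambda$. In the remaining case
$|Z_1|\le|Z_0|+2m\le3\ell^{13}\Lambda$, and Lemma~\ref{lem:long} applies. This
proves the claim.

Since $\gamma\le1/2$, we have $\tau\Lambda\ge n_1\bar d^{\,-\gamma}\ell^{-61}$.
Also $|\OPT|\le2|x|\le n_1\le2L|x|\le2L|\OPT|$. The ratio $|E(G[V_1])|/n_1$ is at
most $n_1$, and it is at most the maximum list length of either side. Hence
$\bar d=O(d)$ under either assumption on $d$, and the theorem follows. \qed

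\subsection{Gains of Stages 2 and 3}\label{sec:gains}

\subsubsection*{Changing the weighting.}
We need a quantitative form of the fact that all stable matchings of a strict
instance cover the same nodes~\cite{GS85}.

\begin{remark}\label{rem:lip}
We have $\sum_v|x'(v)-x(v)|\le2\sum_e|c'_e-1/L|$.
\end{remark}
\begin{proof}
Let $W$ be the set of nodes that dominate, in $x$, a copy $h$ with $x'_h>x_h$. Let
$W'$ be the set of nodes that dominate, in $x'$, a copy $h'$ with
$x_{h'}>x'_{h'}$. A node in both sets would rank $h$ before $h'$ and $h'$ before
$h$, so the sets are disjoint. Put $\chi=-1$ on $W$ and $\chi=1$ on $W'$, and let
$\chi(v)$ be the sign of $x'(v)-x(v)$ elsewhere. Nodes of $W$ are full in $x$ and
nodes of $W'$ are full in $x'$, so
\[
 \sum_v|x'(v)-x(v)|=\sum_{\text{copies }h=uv}(x'_h-x_h)\bigl(\chi(u)+\chi(v)\bigr).
\]
A copy with $x'_h>x_h$ that is below capacity in $x$ has an end in $W$, so its
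term is nonpositive. The same holds with $x$ and $x'$ exchanged. Any other nonzero
term belongs to a copy $e^1$ with $|x'_{e^1}-x_{e^1}|\le|c'_e-1/L|$. \qed
\end{proof}

\noindent\emph{Proof of Lemma~\ref{lem:reweight}.}
Let $u\in Y$ and $uu'\in I(u)$. The tie of $u'$ containing $uu'$ has no outer
edge. Its $z$-value is thus at most $1-\psi(u')\le\psi(u)+z_{uu'}+\tau$, as $u$ is
regular. The non-inner edges in the tie of $I(u)$ are not outer, so they have
$z$-value at most $\tau$. Therefore
\[
 \sum_ez_e\Bigl(c'_e-\frac1L\Bigr)
 \ge\eta\sum_{u\in Y}\bigl((L-1)z(I(u))-k(u)\psi(u)-O(\tau)\bigr)
 \ge\frac{\eta\kappa}2|Y| .
\]
Now compute values with respect to $x'$. All of $c'_e-1/L$ are $O(\eta)$, and only
inner edges can have $c'_e>1/L$. By Lemma~\ref{lem:val}, the inequality
$\val(e)\ge\alpha+(1-\lambda)(c'_e-1/L)$ can fail only if $e$ is inner and has an
end with $x'$-load below $1/2$. In that case it fails by $O(\eta)$. Such an end is
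full in $x$, so by Remark~\ref{rem:lip} there are $O(\eta|Y|)$ of them. The edges
at each have $z$-value at most $1$. By \eqref{eq:identity},
\[
 |x'|\ge\alpha\zeta+(1-\lambda)\frac{\eta\kappa}2|Y|-O(\eta^2|Y|),
\]
which proves the lemma for small $\eta$. \qed

\subsubsection*{The short release.}
\emph{Proof of Lemma~\ref{lem:short}.}
Here $\varepsilon=\Theta(\ell^{-3/2})$, $\varepsilon T=O(1/\ell)$ and
$2\theta=1+2\Delta$. By \eqref{eq:wild}, $\Ex|Z|=O(|Z_0|+\Lambda)$.

We first check condition (b). Every $v\in C$ has
$r(v)\le1/L+O(\eta)\le1/2+\kappa$. A node with $r>0$ is an end of a loose edge or
the end $u''$ of a walk. In the first case use Remark~\ref{rem:loose}. In the
second case, \eqref{eq:short} and Remark~\ref{rem:tame} give
$\psi(u'')\ge\psi(u)-\varepsilon T\ge1/2-2\kappa$.

Fix a loose edge $uv$ with no end in $Z_0$. The nodes $u,v$ and their neighbors in
the support graph are regular. Summing the definition of $\bq_f$ over the $L-1$
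edges of $I(u)$ gives
\[
 \sum_{uu'\in I(u)}\bp_{u'}=(L-2)(\one-\bp_u)+O(\sqrt\tau).
\]
Choose $uu'\in I(u)$ uniformly, and then $u''$ with probability $x_{u'u''}$. By
Remark~\ref{rem:eigen}, the average of $\bp_{u''}-\bp_u$ is
\[
 \frac{L-1}L\one-\frac{L-2}L(\one-\bp_u)-\bp_u+O(\sqrt\tau)
 =\frac{\one-2\bp_u}L+O(\sqrt\tau).
\]
Since $\bp_v=\one-\bp_u+O(\sqrt\tau)$, the corresponding average at $v$ is
$-(\one-2\bp_u)/L+O(\sqrt\tau)$.

By Remark~\ref{rem:loose}, the Gaussian variable $\varphi(\one-2\bp_u)$ has
standard deviation at least $\varepsilon/2$. Its absolute value is thus at least
$\varepsilon/20$ with probability at least $0.9$. With probability at least $0.9$,
both error vectors have $|\varphi|=O(\sqrt\tau)=O(\ell^{-5})$. When both things
happen, one of the two averages has $\varphi$-value at least $\varepsilon/(40L)$.
The edge $uv$ then receives a walk, unless $Z$ has a node within distance $2$ of
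$u$ or $v$. Hence the expected number of walks is at least
$0.8\,m-O(|Z_0|+\Lambda)$.

Every loose edge $f=uv$ inside $C$ has
$\varphi(u)+\varphi(v)=1-\varphi(\bq_f)\ge2\theta-3\Delta$. By the description of
$r$ in the shifting step and by \eqref{eq:short},
\[
 \Phi\ge\frac{\eta\varepsilon}{40L}\cdot(\text{number of walks})-O(\Delta m).
\]
As $\Delta/\varepsilon=O(\ell^{-1/2})$, we get
$\Ex\Phi\ge\Omega(\varepsilon m)-O(|Z_0|+\Lambda)$. Now apply
Lemma~\ref{lem:release} and note that $\tau\varepsilon=\Omega(\ell^{-12})$. \qed

\subsubsection*{The long release.}
The exponent $\gamma$ comes from the following estimate.

\begin{lemma}\label{lem:tail}
Let $a$ be a start and let $b$ be the end of its random walk. Over the choice of
$b$, $\sigma$ and $\bg$, condition \eqref{eq:long} holds with probability
$\Omega\bigl(\Delta^2T^{-1}(\bar d\,\ell^{34})^{-\gamma}\bigr)$.
\end{lemma}
\begin{proof}
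Since $\mu=(1-1/L)(1-\mu)$, Remark~\ref{rem:eigen} says that one step of the
simple random walk multiplies the expectation of $\bp_v-\mu\one$ by $-(1-1/L)$, up
to an error $O(\sqrt\tau)$. So for $L\ge3$ we have $\Ex\bp_b=\mu\one+O(\Delta)$.
For $L=2$, the remark says that the vectors $\bp_v$ of three consecutive nodes of
the walk sum to $\one+O(\sqrt\tau)$. In that case $\bp_b=\bp_a+O(\Delta)$.

Put $\delta_0=1-2\mu=1/(2L-1)$ and
\[
 \delta=1-\psi(a)-\psi(b),\qquad J=\langle\bp_a,\bp_b\rangle,\qquad
 \Xi=2\gamma J-\delta_0^2-(1-2\delta_0)\delta .
\]
Up to errors $O(\Delta)$, the pair $(\Ex J,\Ex\delta)$ equals
$(\mu\psi(a),\,1-\psi(a)-\mu)$ for $L\ge3$, and $(\psi(a),\,1-2\psi(a))$ for
$L=2$. The resulting expression for $\Ex\Xi$ increases with $\psi(a)$. It vanishes
at $\psi(a)=\mu$, because $\delta_0(1-\delta_0)$ equals $2\gamma\mu^2$ for $L\ge3$
and $2\gamma\mu$ for $L=2$. Hence $\Ex\Xi\ge-O(\Delta)$. Since $\Xi=O(1)$, with
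probability $\Omega(\Delta)$ the node $b$ satisfies $\Xi\ge-O(\Delta)$, that is,
\begin{equation}\label{eq:J}
 2\gamma J\ge\delta_0^2+(1-2\delta_0)\delta-O(\Delta)
 =\delta(1-\delta)+(\delta-\delta_0)^2-O(\Delta).
\end{equation}
Fix such a $b$. Each value of $\sigma$ has probability $\Omega(\Delta)$. It thus
suffices to find one value for which \eqref{eq:long} has probability
$\Omega(T^{-1}(\bar d\,\ell^{34})^{-\gamma})$ over $\bg$.

The sum $\varphi(a)+\varphi(b)$ is Gaussian with mean $1-\delta$ and variance
$\varepsilon^2\nu$, where $\nu=\delta(1-\delta)+2J$. It has to reach
$1+\beta+2\Delta$. If $\delta\le-4\Delta$, then $\psi(a),\psi(b)\ge4\Delta$. The
value $\sigma=\Delta$ gives $\beta\le2\Delta$, and the probability is at least
$1/2$.

Let $\delta>-4\Delta$. By \eqref{eq:J}, $J=\Omega(1)$. Hence $\nu=\Omega(1)$, and
$\psi(a),\psi(b)\ge J^2\ge4\Delta$ by the Cauchy--Schwarz inequality. Put
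$\delta_*=\min\{\delta,1/2\}$. For $1/2\le\delta\le1$ we have
$\delta-\delta_0\ge\delta-\frac13\ge\frac43(\delta-\frac12)$, and so
$(\delta-\delta_0)^2\ge(1+\gamma)(\delta-\frac12)^2$. Together with \eqref{eq:J},
this shows for every $\delta$ in question that
\begin{equation}\label{eq:nu}
 \gamma\nu\ge(1+\gamma)\delta(1-\delta)+(\delta-\delta_0)^2-O(\Delta)
 \ge(1+\gamma)\delta_*(1-\delta_*)-O(\Delta).
\end{equation}
The required deviation, measured in standard deviations, is
\[
 \omega=\frac{\delta+\beta+2\Delta}{\varepsilon\sqrt\nu}
 =T\cdot\frac{(\delta+2\Delta)(1-2\sigma)+\sigma}{2\sqrt{\sigma(1-\sigma)\,\nu}} .
\]
If some admissible $\sigma$ is at least $\delta+2\Delta$, take the smallest one.
Then $\sigma=\delta_*+O(\Delta)$, and the last numerator is at most
$2\sigma(1-\sigma)$. Otherwise take the largest admissible $\sigma$. Then
$\sigma$, $\delta_*$ and the numerator are all within $O(\Delta)$ of $1/2$. In
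both cases, using \eqref{eq:nu},
\[
 \omega\le T\sqrt{\frac{\delta_*(1-\delta_*)+O(\Delta)}{\nu}}
 \le T\sqrt{\frac\gamma{1+\gamma}+O(\Delta)} .
\]
A standard Gaussian exceeds $u\ge1$ with probability $\Omega(e^{-u^2/2}/u)$. Since
$\Delta T^2=O(1)$, the probability that we need is
\[
 \Omega\Bigl(T^{-1}\exp\Bigl(-\frac{\gamma T^2}{2(1+\gamma)}\Bigr)\Bigr)
 =\Omega\bigl(T^{-1}(\bar d\,\ell^{34})^{-\gamma}\bigr).
\]
\qed
\end{proof}

\noindent\emph{Proof of Lemma~\ref{lem:long}.}
A ball of radius $t+1$ has $\ell^{O(1)}$ nodes, and
$|Z_1|\le n_1\bar d^{\,-\gamma}$. As $d_0$ is large, at least $n_1/2$ nodes of
$V_1$ are at distance more than $t+1$ from $Z_1$. If such a node $v$ has
$\psi(v)<\mu$, then by Remark~\ref{rem:eigen} it has a neighbor $u$ in the support
graph with $\psi(u)\ge\mu-\Delta$. Hence there are $\Omega(n_1)$ starts.

We have $n_1(\bar d\,\ell^{34})^{-\gamma}=\ell^{34}\Lambda$. By
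Lemma~\ref{lem:tail}, the walks satisfying \eqref{eq:long} have expected total
weight
\[
 \Omega(\Delta^3T^{-1}\ell^{34}\Lambda)=\Omega(\ell^{27.5}\Lambda).
\]
By \eqref{eq:wild}, those with a wild end account for only $O(\Lambda)$ of this,
and all the others are taken. No node of $C$ has a loose edge, so $\Phi$ is at
least $\Delta$ times the total weight taken. Thus $\Phi\ge0$ and
$\Ex\Phi=\Omega(\ell^{25.5}\Lambda)$.

Condition (a) holds, since $r(v)\le\Delta$ and $\psi(v)\ge4\Delta$ whenever
$r(v)>0$. Also $\tau/(1+\beta)\ge\tau\Delta=\ell^{-12}$. By
Lemma~\ref{lem:release}, the expected gain over $|x|$ is at least
$\Omega(\ell^{13.5}\Lambda)-O(\ell^{13}\Lambda)\ge\Lambda$. \qed

\subsection{On the tightness of the exponent}

For $L\ge3$ we do not know whether $\gamma$ can be lowered. For $L=2$, lowering it
would have consequences for graph coloring. The reduction below is in the spirit
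of the reductions from vertex cover in~\cite{HIMY07,Yan07}.

\begin{proposition}\label{prop:color}
Suppose that a polynomial-time algorithm finds stable matchings of expected size
at least $(3/4+\rho)|\OPT|$, where $\rho>0$, on instances with ties of size at
most $2$ and lists of length at most $d$. Then one can find in polynomial time an
independent set of expected size at least $4\rho n/3$ in every $3$-colorable graph
with $n$ vertices and maximum degree at most $d-3$.
\end{proposition}
\begin{proof}
For each vertex $j$ and each $i\in\mathbb Z_3$, create a man $a_{j,i}$ and a woman
$b_{j,i}$. Give each of them a private partner who has no other neighbor. If
$j_1,\dots,j_k$ are the neighbors of $j$, the lists are as follows, with ties in
parentheses:
\[
\begin{array}{ll}
 a_{j,i}:&(b_{j,i+1}\ \ b_{j,i+2})\ \ b_{j_1,i}\ \dots\ b_{j_k,i}\ \ \text{private partner},\\[1mm]
 b_{j,i}:&(a_{j,i+1}\ \ a_{j,i+2})\ \ a_{j_1,i}\ \dots\ a_{j_k,i}\ \ \text{private partner}.
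\end{array}
\]
Take a proper coloring. If $j$ has color $i$, match $a_{j,i}$ and $b_{j,i}$ to
their private partners, and match the other four nodes of $j$ within their ties.
This matching is stable, so $|\OPT|\ge4n$.

Let $M$ be any stable matching. For each $j$, equally many of the men $a_{j,i}$
and of the women $b_{j,i}$ are not matched within their first tie. Such a man and
such a woman block $M$ unless they have the same index $i$. So there is at most one
such pair for each $j$. Let $U$ be the set of nodes in these pairs.

The edges of $M$ inside $U$ form a stable matching of the instance induced by $U$.
This instance has strict preferences and is symmetric under exchanging each
$a_{j,i}$ with $b_{j,i}$. All its stable matchings cover the same
nodes~\cite{GS85}, so the two nodes of a pair are both matched inside $U$, or
neither is. Let $P$ be the set of pairs of the second kind. Then $|M|\le3n+|P|$.

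If two pairs of $P$ have the same index $i$, their vertices $j,j'$ are not
adjacent, since otherwise $a_{j,i}b_{j',i}$ would block $M$. The most frequent
index thus gives an independent set of size at least $(|M|-3n)/3$. In expectation
this is at least $4\rho n/3$. \qed
\end{proof}

With Theorem~\ref{thm:main}, the proposition recovers the bound
$\widetilde\Omega(n/d^{1/3})$ of~\cite{KMS98}, up to logarithmic factors. A
version of the theorem with $\gamma<1/3$ for $L=2$ would improve that exponent for
all large $d$, independently of $n$. The improvements of the exponent that we know
of, such as~\cite{BHL26,DKYY26}, need $d$ to be polynomially large in $n$.

\end{document}
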